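# Can relaxation make classical Schwarz methods for time-harmonic elastic waves converge?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical Schwarz method is known to diverge for the time-harmonic Navier equations. We show that it can be repaired without changing its Dirichlet transmission conditions, by relaxing the iterates with a complex parameter. For two isotropic half planes, the parameter $C_s/(C_s+\mathrm iC_p)$ makes every Fourier mode converge, except the two cut-off frequencies, if the overlap is below a quarter of the shear wavelength. The quarter cannot be increased uniformly in the material, and real parameters fail for small overlap. For coupled orthotropic media aligned with the interface, with $c_{22}>c_{66}$ and overlap below a quarter wavelength, a convergent parameter exists if and only if $(c_{12}+c_{66})^2\le c_{11}(c_{22}-c_{66})$. For two-color decompositions of bounded heterogeneous anisotropic bodies, under a non-resonance and an absorption hypothesis, one fixed parameter gives a convergence factor at most $1-c\delta$ for all small overlaps $\delta$.

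## 1 Mathematical model

Seismic imaging in the frequency domain requires many solutions of the elastic wave equation
$$-\nabla\cdot\big(\mathbf C\,\varepsilon(\mathbf u)\big)-\omega^2\rho\,\mathbf u=\mathbf f. \tag{1}$$
Here $\mathbf u$ is the displacement, $\varepsilon(\mathbf u)$ the strain, $\mathbf C$ the elasticity tensor and $\rho$ the density, and the time dependence is $e^{\mathrm i\omega t}$. In Section 2 the medium is plane, homogeneous and orthotropic with respect to the coordinate axes. Its Voigt constants satisfy
$$c_{11}>0,\qquad c_{22}>c_{66}>0,\qquad c_{12}^2<c_{11}c_{22},\qquad c_0:=c_{12}+c_{66}\ne0. \tag{2}$$
The Navier equations are the isotropic case $c_{11}=c_{22}=\rho C_p^2$, $c_{66}=\rho C_s^2$, $c_0=\rho(C_p^2-C_s^2)$.

Brunet, Dolean and Gander [2, 3] proved that the classical Schwarz method for the Navier equations stagnates for low Fourier frequencies and, for small overlap, diverges for intermediate ones. In [3] they obtained convergence, except at two cut-off frequencies, by using absorbing transmission conditions and a sufficiently large overlap. Work on the Helmholtz equation also relies on modified transmission conditions [6, 7], sometimes combined with relaxation [12] or physical damping [5]. The classical theory for Dirichlet conditions and indefinite problems needs small subdomains and a fine enough coarse space [4].

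We ask whether one can keep the Dirichlet subdomain solves and just take a fixed linear combination of the old and the new iterate. Complex relaxation is an old device. It works when the spectrum of the preconditioned operator lies in a half plane [13], and it has been used for Born series [10], Jacobi iterations [8] and multigrid smoothers [9]. Our contribution is to locate the spectrum of the Schwarz iteration, and thereby to decide when this device applies. To our knowledge, the results below are the first convergence results for a stationary one-level Schwarz iteration with Dirichlet transmission conditions for undamped elastic waves.

## 2 Classical Schwarz Algorithm with Relaxation

As in [2], we decompose $\mathbb R^2$ into $\Omega_1=(-\infty,\delta)\times\mathbb R$ and $\Omega_2=(0,\infty)\times\mathbb R$, with $\delta>0$. Given $\theta\in\mathbb C$ and interface data $\mathbf g^0$, we compute outgoing solutions $\mathbf u_j^n$ of (1) in $\Omega_j$ with
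$$\mathbf u_1^n=\mathbf g^{n-1}\ \text{ on }x=\delta,\qquad \mathbf u_2^n=\mathbf u_1^n\ \text{ on }x=0,\qquad \mathbf g^n=(1-\theta)\mathbf g^{n-1}+\theta\,\mathbf u_2^n|_{x=\delta}. \tag{3}$$
For $\theta=1$, one step corresponds to two steps of the parallel method of [2].

After a Fourier transform in $y$, the error in $\hat{\mathbf g}^n(k)$ is multiplied at each step by $R_\theta(k)=(1-\theta)I+\theta R(k)$, where $R(k)$ is the classical $2\times2$ iteration matrix. The convergence factor is
$$\rho_\theta(k)=\max\{|1-\theta+\theta r|:\ r\text{ is an eigenvalue of }R(k)\}.$$
By symmetry we take $k\ge0$. We use two elementary facts:
$$\text{for }\theta=\frac1{1+\mathrm i\kappa},\ \kappa>0:\qquad |1-\theta+\theta r|<1\iff |r|^2-1<-2\kappa\operatorname{Im}r, \tag{4}$$
$$\text{for }\theta\ne0,\ r\ne1:\qquad \operatorname{Re}\big(\theta(1-r)\big)\le0\ \Longrightarrow\ |1-\theta+\theta r|>1. \tag{5}$$

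The transformed error equations are
$$c_{11}(\hat u_x''-m_1\hat u_x)+\mathrm ikc_0\hat u_y'=0,\qquad c_{66}(\hat u_y''-m_2\hat u_y)+\mathrm ikc_0\hat u_x'=0, \tag{6}$$
where
$$m_1=\frac{c_{66}k^2-\rho\omega^2}{c_{11}},\qquad m_2=\frac{c_{22}k^2-\rho\omega^2}{c_{66}}.$$
The cut-off frequencies $k_p=\omega\sqrt{\rho/c_{22}}<k_s=\omega\sqrt{\rho/c_{66}}$ are the zeros of $m_2$ and $m_1$. Solutions proportional to $e^{-\lambda x}$ exist when $F(\lambda^2)=0$, where
$$F(t)=(t-m_1)(t-m_2)+\gamma^2t,\qquad \gamma^2=\frac{c_0^2k^2}{c_{11}c_{66}}.$$
The *symbol* of (6) is the real symmetric matrix with diagonal entries $c_{11}(\xi^2+m_1)$, $c_{66}(\xi^2+m_2)$ and off-diagonal entries $c_0k\xi$. Its determinant is $c_{11}c_{66}F(-\xi^2)$.

Since $F(0)=m_1m_2$ and $F(m_2)=\gamma^2m_2$, there are two regimes below $k_s$.

- For $0<k<k_p$, the roots are $\lambda_j=\mathrm ia_j$ with $a_1^2>-m_2>a_2^2>0$.
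- For $k_p<k<k_s$, the roots are $\lambda_1=\mathrm ia$ and $\lambda_2=b$ with $a^2>0$ and $0<b^2<m_2$.

We take $a_j,a,b$ positive. As $\xi$ increases through $a_j$ or $a$, an eigenvalue of the symbol passes from negative to positive values, so these waves are outgoing in $\Omega_2$. The shortest wavelength normal to the interface among these modes is
$$\ell:=2\pi\Big/\sup_{k<k_s}\operatorname{Im}\lambda_1(k).$$
In the isotropic case $\lambda_1^2=k^2-k_s^2$ and $\lambda_2^2=k^2-k_p^2$, and $\ell=2\pi C_s/\omega$ is the shear wavelength.

**Lemma 1 (Eigenvalues of the iteration matrix).** *Let $0<k<k_s$, $k\neq k_p$, and set $p=e^{-\delta\lambda_1}$, $q=e^{-\delta\lambda_2}$. The eigenvalues of $R(k)$ are $r=z^2$, where $z$ runs through the two roots of*
$$(z-p)(z+q)=\sigma\,(z+p)(z-q),\qquad \sigma=\frac{\lambda_1(m_2-\lambda_2^2)}{\lambda_2(m_2-\lambda_1^2)}. \tag{7}$$
*Their product is $p^2q^2$. For $k<k_p$ we have $\sigma<0$. For $k>k_p$ we have $\sigma=\mathrm i\tau$ with*
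$$0<\tau=\frac{a(m_2-b^2)}{b(m_2+a^2)}<\frac ab. \tag{8}$$

*Proof.* By (6), the mode $e^{-\lambda_jx}$ has polarization $\mathbf v_j=(f_j,1)^T$ with $f_j=c_{66}(\lambda_j^2-m_2)/(\mathrm ikc_0\lambda_j)$, so $\sigma=f_2/f_1$. The claims about $\sigma$ follow from the position of the roots. In particular $\sigma\ne1$, and the $\mathbf v_j$ form a basis.

The matrix $S$ defined by $S\mathbf v_1=p\mathbf v_1$, $S\mathbf v_2=q\mathbf v_2$ carries the value of an outgoing solution in $\Omega_2$ from $x=0$ to $x=\delta$. With $J=\operatorname{diag}(1,-1)$, the reflection $\hat{\mathbf u}(x)\mapsto J\hat{\mathbf u}(\delta-x)$ preserves (6) and exchanges the subdomains. Hence $R=SJSJ$, which is similar to $(JS)^2$.

The vector $\alpha_1\mathbf v_1+\alpha_2\mathbf v_2$ satisfies $JS\mathbf v=z\mathbf v$ when
$$\alpha_1f_1(z-p)+\alpha_2f_2(z-q)=0,\qquad \alpha_1(z+p)+\alpha_2(z+q)=0.$$
Setting the determinant to zero gives (7), whose roots have product $-pq$. ∎

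In the isotropic case $\sigma=\lambda_1\lambda_2/k^2$, and (7) is a factored form of the formula in [2, Theorem 1], valid for all $k>0$. This form lets us control the phase of the eigenvalues.

**Lemma 2 (Location of the eigenvalues).** *Let $\delta>0$.*

*(a) If the symbol is positive definite for all real $\xi$, the eigenvalues of $R(k)$ lie in $[0,1)$. This holds for all large $k$.*

*(b) If $\delta<\ell/4$ and $0\le k<k_p$, both eigenvalues satisfy $|r|=1$ and $\operatorname{Im}r<0$.*

*(c) If $\delta<\ell/4$ and $k_p<k<k_s$, one eigenvalue satisfies $|r|<1$ and $\operatorname{Im}r<0$. The other is $r=e^{2s-2\mathrm i\psi}$ with $s>0$ and $0<\psi<A:=\delta a<\pi/2$. It satisfies*
$$\sinh^2s\le\sin\psi\,\sin(A-\psi), \tag{9}$$
$$\frac{|r|^2-1}{-2\operatorname{Im}r}=\frac{\sinh2s}{\sin2\psi}\le\frac{\sqrt6\,\tau}{\cos\psi\,(1+\cos\psi)}. \tag{10}$$

*Proof.* (a) We use the projection argument of Lions [11]. The form associated with (6) is an inner product on $H^1(\mathbb R)^2$. The nonzero eigenvalues of $R(k)$ are eigenvalues of the product of the orthogonal projections onto the orthogonal complements of $H_0^1(-\infty,\delta)^2$ and $H_0^1(0,\infty)^2$. They therefore lie in $[0,1]$. The value $1$ is excluded because these two subspaces sum to $H^1(\mathbb R)^2$. For large $k$ the symbol is positive definite by strong ellipticity.

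(b) For $k=0$ the equations decouple, and the eigenvalues are $e^{-2\mathrm i\delta a_j}$. For $k>0$, put $A_j=\delta a_j\in(0,\pi/2)$ and $z=e^{-\mathrm i\psi}$. Then (7) becomes
$$\tan\frac{A_1-\psi}2=\sigma\tan\frac{A_2-\psi}2 .$$
Since $\sigma<0$, the difference of the two sides changes sign on $[A_2,A_1]$, so there is a root $\psi$ in this interval. The eigenvalues are $e^{-2\mathrm i\psi}$ and $e^{-2\mathrm i(A_1+A_2-\psi)}$, and both lie on the open lower unit semicircle.

(c) Put $B=\delta b$, so that $p=e^{-\mathrm iA}$ and $q=e^{-B}$. None of $0,\pm p,\pm q$ is a root of (7). For a root $z=e^{s-\mathrm i\psi}$, we divide (7) by $(z+p)(z+q)$ and obtain
$$\frac{\sinh s+\mathrm i\sin(A-\psi)}{\cosh s+\cos(A-\psi)}=\mathrm i\tau\,\frac{\sinh(s+B)-\mathrm i\sin\psi}{\cosh(s+B)+\cos\psi}.$$
The real and imaginary parts give
$$\sinh s=\nu\sin\psi,\qquad \sin(A-\psi)=\nu\sinh(s+B),\qquad \nu:=\tau\,\frac{\cosh s+\cos(A-\psi)}{\cosh(s+B)+\cos\psi}>0. \tag{11}$$

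No root lies on the unit circle. Indeed, $s=0$ forces $z=\pm1$. The value $z=1$ would require $\tan(A/2)=\tau\tanh(B/2)$, but (8) gives $\tau\tanh(B/2)<\tau B/2<A/2$. The value $z=-1$ would require $-\cot(A/2)=\tau\coth(B/2)$, and these have opposite signs.

This argument remains valid when we decrease $\tau$ towards $0$ with $A$ and $B$ fixed. One root then tends to $p$, so it has $\sin\psi>0$, and hence $s>0$ by (11). By continuity of the roots, there is a root with $s>0$ for the original $\tau$ as well.

For this root, (11) gives $\sin\psi>0$ and $\sin(A-\psi)>0$, so we may take $0<\psi<A$. The other eigenvalue is
$$p^2q^2/r=e^{-2(s+B)-2\mathrm i(A-\psi)},$$
which has the stated properties.

Eliminating $\nu$ from (11) gives $\sinh s\,\sinh(s+B)=\sin\psi\sin(A-\psi)$, and (9) follows. As $A<\pi/2$, we get $\sinh^2s\le\sin\psi\cos\psi\le1/2$, so $\cosh s\le\sqrt{3/2}$. Finally,
$$\nu\le\tau\,\frac{\cosh s+1}{\cosh s+\cos\psi}\le\frac{2\tau}{1+\cos\psi},\qquad \frac{\sinh2s}{\sin2\psi}=\frac{\nu\cosh s}{\cos\psi},$$
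which proves (10). ∎

The divergent eigenvalue thus leaves the unit disk but stays in the lower half plane. This is what relaxation can exploit.

**Theorem 1 (Convergence for the Navier equations).** *Let the medium be isotropic, and let*
$$0<\delta<\frac{\pi C_s}{2\omega},\qquad \theta=\frac{C_s}{C_s+\mathrm iC_p}.$$
*Then $\rho_\theta(k)<1$ for all $k\ge0$ other than $\omega/C_p$ and $\omega/C_s$.*

*Proof.* We apply (4) with $\kappa=C_p/C_s=k_s/k_p>1$. For $k>k_s$ the symbol is positive definite. By Lemma 2, only the eigenvalue with $s>0$ needs attention, and we must show that
$$\sinh2s<\kappa\sin2\psi. \tag{12}$$

*Case $\cos\psi\ge3/4$.* Here $\tau=ab/k^2$. With $t=k_p^2/k^2$,
$$\tau^2=\kappa^2(t-\kappa^{-2})(1-t)\le\frac{(\kappa^2-1)^2}{4\kappa^2}<\frac{\kappa^2}4 .$$
The right-hand side of (10) is therefore less than $\frac{8\sqrt6}{21}\kappa<\kappa$.

*Case $\cos\psi<3/4$.* Now $\sin^2\psi>7/16$. By Euler's product for the cosine, $\cos A/(1-4A^2/\pi^2)$ decreases on $[0,\pi/2)$ to the limit $\pi/4$. Moreover $A^2<\delta^2(k_s^2-k_p^2)<\frac{\pi^2}4(1-\kappa^{-2})$. Hence
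$$\cos A>\frac{\pi}{4\kappa^2}.$$
Put $\eta=A-\psi$ and $w=\sin\psi\sin\eta$. Then
$$w\cos A=w(\cos\psi\cos\eta-w)\le\tfrac14\cos^2\psi\cos^2\eta,$$
so $w<\kappa^2\cos^2\psi\cos^2\eta/\pi$. We use (9), the bound $w\le\sin\eta$, and $(1-t^2)(1+t)\le32/27$ for $t\in[0,1]$:
$$\sinh^2s\cosh^2s\le w(1+w)<\frac{\kappa^2}{\pi}\cos^2\psi\,\cos^2\eta\,(1+\sin\eta)\le\frac{32}{27\pi}\,\kappa^2\cos^2\psi .$$
Since $32/(27\pi)<7/16<\sin^2\psi$, this proves (12). ∎

The parameter depends neither on $\omega$ nor on $\delta$. Theorem 1 also holds for two half spaces in $\mathbb R^3$, with $k$ the modulus of the Fourier variable. A rotation reduces that problem to the plane one and a decoupled shear component. The latter has the eigenvalue $e^{-2\delta\lambda_1}$, which satisfies (4).

The two stagnating frequencies do not prevent convergence in norm.

**Corollary 1 (Convergence in norm).** *Under the assumptions of Theorem 1, in the plane, there are $c,C>0$ such that for all $n$ and $k\ge0$*
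$$\|R_\theta(k)^n\|\le Ce^{-cn\sqrt{d(k)}},\qquad d(k)=\min\{1,|k-k_p|,|k-k_s|\}.$$
*The error in $\mathbf g^n$ therefore tends to zero in every Sobolev space $H^t(\mathbb R)^2$ that contains the initial error. It tends to zero uniformly if the initial error has an integrable Fourier transform.*

*Proof.* The eigenvectors of $S$ can be written as $(k,-\mathrm i\lambda_1)^T$ and $(\mathrm i\lambda_2,k)^T$. Their determinant $k^2-\lambda_1\lambda_2$ never vanishes and tends to $(k_p^2+k_s^2)/2$ as $k\to\infty$. Thus $R(k)$ is continuous and tends to $0$. Since $|1-\theta|<1$, Theorem 1 and compactness give the bound outside any neighborhood of the cut-offs.

At a cut-off one $\lambda_j$ vanishes. The eigenvalues are then $1$ and $e^{-2\delta\lambda_{3-j}}$, and the second satisfies (4). They are distinct, so the spectral projections are bounded nearby. Expanding the corresponding simple root of (7) in $\lambda_j$ gives $r=1-2h_j\lambda_j+O(|\lambda_j|^2)$, where
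$$h_1=\delta-\frac{2b}{k_s^2}\tanh\frac{\delta b}2,\qquad h_2=\delta+\frac{2a}{k_p^2}\tan\frac{\delta a}2,\qquad a=b=\sqrt{k_s^2-k_p^2}.$$
Both constants are positive, the first because $2b\tanh(\delta b/2)<\delta b^2<\delta k_s^2$.

Now $\lambda_j$ is positive or positive imaginary, and both $\operatorname{Re}\theta$ and $\operatorname{Re}(\mathrm i\theta)$ are positive. Hence $|1-\theta+\theta r|\le1-c|\lambda_j|$ near the cut-off, where $|\lambda_j|$ is comparable to $\sqrt{d(k)}$. The last two claims follow by dominated convergence. ∎

We next show what relaxation cannot do. By (5), no parameter works if the numbers $1-r$ point in too many directions. The following lemma produces a direction close to the negative real axis.

**Lemma 3 (Eigenvalues to the right of $1$).** *Consider (7) with $p=e^{-\mathrm i\delta a}$, $q=e^{-\delta b}$ and $\sigma=\mathrm i\tau$. Suppose that $b\to0^+$, $a\to a_0\in(0,\pi/\delta)$ and $b\tau\to t_0\in(0,a_0]$. Then one root satisfies $z^2=1+hb+o(b)$ with $h>0$.*

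*Proof.* Since $\tau\to\infty$, the roots tend to $1$ and $-e^{-\mathrm i\delta a_0}\neq1$. For the first root,
$$\frac{z-q}{z+q}=\frac1{\mathrm i\tau}\,\frac{z-p}{z+p}=\frac{\tan(\delta a_0/2)+o(1)}{\tau}.$$
Hence $z=1+b\big(2\tan(\delta a_0/2)/t_0-\delta\big)+o(b)$. The coefficient is positive because $2\tan(\delta a_0/2)>\delta a_0\ge\delta t_0$. ∎

**Theorem 2 (Sharpness).** *Let the medium be isotropic. In each of the following cases, $\rho_\theta(k)>1$ on an interval of frequencies $k$.*

*(a) The material and $\omega$ are fixed, $\delta$ is small enough, and $\theta\ne0$ is any real number.*

*(b) The number $\beta=\delta\omega/C_s\in(\pi/2,\pi)$ is fixed, $C_p/C_s$ is large enough, and $\theta\ne0$ is any complex number.*

*Proof.* By continuity it suffices to find one such $k$.

(a) If $\theta<0$, we use Lemma 2(a) and (5). If $\theta>0$, we fix $k\in(k_p,k_s)$. As in [2], expanding (7) in $\delta$ gives an eigenvalue
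$$r=1-\frac{2\mathrm ia\,k_p^2}{k^2-\mathrm iab}\,\delta+O(\delta^2),\qquad \operatorname{Re}r=1+\frac{2a^2b\,k_p^2}{k^4+a^2b^2}\,\delta+O(\delta^2).$$
Thus $\operatorname{Re}r>1$ for small $\delta$, and (5) applies.

(b) We fix $\omega$, $C_s$ and $\delta$, and set $\kappa=C_p/C_s$. In the limit $k_p=0$ of (7) we have $b=k$ and $b\tau=a$. As $k\to0$, Lemma 3 applies with $t_0=a_0=k_s$. So there are $k_0\in(0,k_s)$ and an eigenvalue $r_0\neq1$ at $k_0$ with
$$|\arg(r_0-1)|<\beta-\pi/2 .$$
By continuity in $k_p$, this remains true for all large $\kappa$.

At $k=0$ the eigenvalues are $e^{-2\mathrm i\beta}$ and $e^{-2\mathrm i\beta/\kappa}$. The corresponding values of $1-r$ have arguments $\pi/2-\beta$ and $\pi/2-\beta/\kappa$. If $\rho_\theta(0)\le1$, then (5) forces $\beta-\pi<\arg\theta<\beta/\kappa$. For large $\kappa$ this gives $|\arg\theta|<\pi-\beta$. Then $\operatorname{Re}(\theta(r_0-1))>0$, and $\rho_\theta(k_0)>1$ by (5). ∎

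For orthotropic media, the answer depends on the material.

**Theorem 3 (Orthotropic media).** *Assume (2) and $0<\delta<\ell/4$. If*
$$(c_{12}+c_{66})^2\le c_{11}(c_{22}-c_{66}), \tag{13}$$
*then $\rho_\theta(k)<1$ for all $k\ge0$ other than $k_p$ and $k_s$, with*
$$\theta=\frac1{1+\mathrm i\kappa},\qquad \kappa=\frac{\sqrt6\,\big(1+\sqrt{1+c_{11}/c_{66}}\,\big)}{\cos(2\pi\delta/\ell)}.$$
*If (13) fails, then for every complex $\theta\ne0$ we have $\rho_\theta(k)>1$ on an interval of frequencies.*

*Proof.* For $k_p<k<k_s$, the product and the sum of the roots of $F$ give
$$a^2b^2=|m_1|m_2,\qquad a^2-b^2=\gamma^2-m_2+|m_1|. \tag{14}$$

Suppose that (13) holds. Then $\gamma^2-m_2\le-(c_{11}/c_{66})m_1$ for every $k$. For $k>k_s$ this gives $m_2>\gamma^2$. Together with $m_1>0$, it implies $F(-\xi^2)>0$, so the symbol is positive definite and Lemma 2(a) applies. Lemma 2(b) covers $k<k_p$.

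For $k_p<k<k_s$, put $t=\sqrt{m_2/|m_1|}$ and $Q=1+c_{11}/c_{66}$. By (8) and (14),
$$\tau<\frac{m_2}{ab}=t,\qquad \tau<\frac ab,\qquad \frac ab-\frac ba\le\frac Qt .$$
Hence $\tau<\min\{t,1+Q/t\}\le1+\sqrt Q$. Since $\psi<2\pi\delta/\ell$, the right-hand side of (10) is less than $\kappa$, and (4) gives the claim.

Suppose now that (13) fails. If $\operatorname{Re}\theta\le0$, all large frequencies diverge, by Lemma 2(a) and (5). So let $\operatorname{Re}\theta>0$. At $k=k_s$ we have $m_1=0$ and $a_0^2:=\gamma^2-m_2>0$. As $k\uparrow k_s$, (14) and (8) give
$$b\to0,\qquad a\to a_0<\frac{\pi}{2\delta},\qquad b\tau\to\frac{a_0m_2}{m_2+a_0^2}\in(0,a_0).$$
By Lemma 3 there is an eigenvalue with $|1-\theta+\theta r|=1+hb\operatorname{Re}\theta+o(b)$. This exceeds $1$ for all $k$ slightly below $k_s$. ∎

For $c_{22}>c_{66}$, inequality (13) is the high frequency stability condition that Bécache, Fauqueux and Joly [1] found for a perfectly matched layer in the $x$ direction. The same inequality thus decides the convergence of an algorithm that contains no absorbing layer.

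## 3 Bounded domains and heterogeneous media

On bounded domains we need neither homogeneity nor (13). Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz domain. Let $V$ be the space of functions in $H^1(\Omega;\mathbb C^d)$ that vanish on a possibly empty part of $\partial\Omega$. We consider
$$\mathcal A(u,v)=\int_\Omega\big(\mathbf C\varepsilon(u):\varepsilon(\bar v)-\omega^2\rho\,u\cdot\bar v\big)+\mathrm i\mathcal B(u,v),\qquad \mathcal B(u,v)=\int_\Omega\Sigma u\cdot\bar v+\int_{\partial\Omega}Zu\cdot\bar v .$$
All coefficients are real, measurable and bounded. The tensor $\mathbf C$ is symmetric and uniformly positive definite. The damping $\Sigma$ and the boundary impedance $Z$ are symmetric positive semidefinite, and $\Sigma=0$ is allowed.

By Korn's inequality, $\|v\|^2=\int_\Omega(\mathbf C\varepsilon(v):\varepsilon(\bar v)+|v|^2)$ defines an equivalent norm on $V$. We have $\operatorname{Im}\mathcal A(v,v)=\mathcal B(v,v)\ge0$. By compact embedding, $\mathcal B(v,v)$ and $\mathcal A(v,v)-\|v\|^2$ are weakly sequentially continuous.

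Let $D_1,D_2$ be disjoint Lipschitz open sets with $\overline{D_1}\cup\overline{D_2}=\overline\Omega$. Each may have finitely many components, so decompositions into any number of strips are included. We set
$$\Gamma=\Omega\setminus(D_1\cup D_2),\qquad O=\{x\in\Omega:\operatorname{dist}(x,\Gamma)<\delta/2\},\qquad \Omega_j=D_j\cup O.$$
Let $V_j$ and $K_j$ consist of the functions of $V$ that vanish outside $\Omega_j$ and outside $D_j\setminus O$, respectively, and let $V_0=V_1\cap V_2$. We call $u\in V$ a *solution in $D_j$* if $\mathcal A(u,\varphi)=0$ for all $\varphi\in K_j$ and all $\delta>0$. We make two assumptions.

- **(A1)** For $j=1,2$, a solution in $D_j$ that vanishes outside $D_j$ is zero.
- **(A2)** A solution $u$ in $D_2$ with $\mathcal B(u,u)=0$ vanishes in $D_2$.

Assumption (A1) says that the non-overlapping Dirichlet subdomain problems are not resonant. Assumption (A2) holds if $\Sigma$ is positive definite in $D_2$, however small it is. It also holds for $\Sigma=0$ if unique continuation is valid and each component of $D_2$ has an open piece of absorbing boundary on which $Z$ is positive definite. An example is a body made of finitely many homogeneous polyhedral pieces, cut into vertical strips that all reach an absorbing bottom. By the Fredholm alternative, (A1) and (A2) make the global problem well posed.

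Define $P_ju\in V_j$ by $\mathcal A(P_ju,v)=\mathcal A(u,v)$ for all $v\in V_j$. The classical alternating Schwarz method has the error operator $E=(I-P_2)(I-P_1)$. Relaxing after each sweep gives $E_\theta=(1-\theta)I+\theta E$.

**Theorem 4 (Convergence on bounded domains).** *Assume (A1) and (A2). There are $\delta_0,c>0$ and $\theta\in\mathbb C$, all independent of $\delta$, such that for $0<\delta\le\delta_0$ the subdomain problems are well posed and the spectral radius of $E_\theta$ on $V$ is at most $1-c\delta$.*

The numbers $\delta_0$, $c$ and $\theta$ may depend on $\omega$, the coefficients and the partition. The order $1-O(\delta)$ is the one familiar from one-level Schwarz methods for coercive problems.

*Proof.* Let
$$X_j=\{v\in V_j:\mathcal A(v,K_j)=0\},\qquad Y=\{v\in V:\mathcal A(v,K_1+K_2)=0\}.$$
Below, $\lesssim$ hides constants independent of $\delta$.

*Step 1: the local forms become coercive.* We claim that
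$$\sup\{|\mathcal A(v,v)-1|:\ v\in X_1\cup X_2\cup V_0,\ \|v\|=1\}\to0\qquad\text{as }\delta\to0. \tag{15}$$
Take $\delta_n\to0$ and unit vectors $v_n\in X_j$. Any weak limit is a solution in $D_j$ that vanishes outside $D_j$, so it is zero by (A1). Unit vectors in $V_0$ also tend weakly to zero, since $|O|\to0$. Weak continuity now gives (15).

In particular, for small $\delta$ the form $\mathcal A$ is uniformly coercive on $V_0$. Also, if $v\in V_j$ and $\mathcal A(v,V_j)=0$, then $v\in X_j$ and $\mathcal A(v,v)=0$, so $v=0$. By the Fredholm alternative the $P_j$ are well defined.

*Step 2: the global form takes values in a sector.* We claim that there is $N\geq1$ such that, for all small $\delta$,
$$\operatorname{Re}\mathcal A(v,v)+N\mathcal B(v,v)\ge\tfrac12\|v\|^2,\qquad v\in Y. \tag{16}$$
Otherwise there are $\delta_n\to0$ and unit vectors $v_n\in Y$ violating (16) with $N=n$. Then $\mathcal B(v_n,v_n)\to0$. Any weak limit $v$ is a solution in $D_1$ and in $D_2$, with $\mathcal B(v,v)=0$. It vanishes in $D_2$ by (A2), and then everywhere by (A1). Hence $\operatorname{Re}\mathcal A(v_n,v_n)\to1$, a contradiction.

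Let $\alpha=\operatorname{arccot}N$. For nonzero $v\in Y$, (16) gives
$$0\le\arg\mathcal A(v,v)\le\pi-\alpha,\qquad \|v\|^2\lesssim|\mathcal A(v,v)|\lesssim\|v\|^2. \tag{17}$$

*Step 3: the iteration is a quotient of two forms.* Let
$$H=\{v\in V:\mathcal A(v,V_2+K_1)=0\}\subset Y.$$
Since $K_1\subset V_1$, and $\mathcal A(V_2,K_1)=0$ by disjointness of supports, $E$ maps $V$ into $H$.

Let $\chi=\frac12\pm\min\{\frac12,\operatorname{dist}(\cdot,\Gamma)/\delta\}$, with the plus sign in $D_1$ and the minus sign in $D_2$. Then $\chi v\in V_1$ and $(1-\chi)v\in V_2$. The boundary strip estimate $\|v\|_{L^2(O)}^2\lesssim\delta\|v\|^2$, see [14, Chapter 3], gives $\|\chi v\|^2\lesssim\delta^{-1}\|v\|^2$.

Correcting $\chi v$ by an element of $V_0$, we obtain for each $v\in H$ a unique $Lv$ with
$$Lv\in V_1,\qquad Lv-v\in V_2,\qquad \mathcal A(Lv,V_0)=0.$$
It belongs to $X_1$ and satisfies $\|Lv\|^2\lesssim\delta^{-1}\|v\|^2$. Also
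$$\|v\|^2\lesssim|\mathcal A(v,v)|=|\mathcal A(v,Lv)|\lesssim\|v\|\,\|Lv\|.$$
Put $\mathcal M(u,v)=\mathcal A(Lu,Lv)$ on $H$. By (15), for small $\delta$ and $v\ne0$,
$$0\le\arg\mathcal M(v,v)\le\alpha/2,\qquad \|v\|^2\lesssim|\mathcal M(v,v)|\lesssim\delta^{-1}\|v\|^2. \tag{18}$$

For $u\in H$ we have $(I-E)u-P_1u\in V_2$ and $\mathcal A(P_1u,V_0)=\mathcal A(u,V_0)=0$. Therefore $L(I-E)u=P_1u$, and
$$\mathcal M((I-E)u,v)=\mathcal A(P_1u,Lv)=\mathcal A(u,Lv)=\mathcal A(u,v),\qquad u,v\in H. \tag{19}$$

*Step 4: the spectrum.* By (17) and (18), the quotients $\mathcal A(v,v)/\mathcal M(v,v)$, $v\in H\setminus\{0\}$, lie in
$$W=\{\zeta:\ c_1\delta\le|\zeta|\le C_1,\ -\alpha/2\le\arg\zeta\le\pi-\alpha\},$$
with constants independent of $\delta$, chosen so that $1\in W$.

If $\zeta\notin W$, then $|\mathcal A(v,v)-\zeta\mathcal M(v,v)|\gtrsim\operatorname{dist}(\zeta,W)\|v\|^2$ on $H$. The Lax–Milgram lemma and (19) show that $I-E-\zeta$ is invertible on $H$. Since $EV\subset H$, passing from $H$ to $V$ can add only the point $1$ to the spectrum of $I-E$. This spectrum therefore lies in $W$.

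Choose $\theta=te^{-\mathrm i(\pi/2-3\alpha/4)}$ with $t=\sin(\alpha/4)/C_1$. For $\zeta\in W$ we have $|\arg(\theta\zeta)|\le\pi/2-\alpha/4$, and so
$$|1-\theta\zeta|^2\le1-2t|\zeta|\sin\tfrac\alpha4+t^2|\zeta|^2\le1-tc_1\delta\sin\tfrac\alpha4 .$$
As $E_\theta=I-\theta(I-E)$, this proves the theorem. ∎

## 4 Numerical illustration

We evaluate (7) for the parameters of the divergent example in [2], namely $C_p=1$, $C_s=0.5$, $\omega=5$ and $\delta=0.1$. The overlap is below the bound $\pi/20$ of Theorem 1, and $\theta=1/(1+2\mathrm i)$. The values below come from the half plane formula, not from a finite element computation.

| $k$ | $\pi$ | $2\pi$ | $3\pi$ | $4\pi$ |
|---|---|---|---|---|
| classical, $\rho_1(k)$ | 1.00 | 1.55 | 1.05 | 0.54 |
| relaxed, $\rho_\theta(k)$ | 0.57 | 0.79 | 0.92 | 0.93 |

The mode $k=2\pi$ is the one seen to grow in the experiment of [2]. Its divergent eigenvalue is $r\approx1.22-0.96\,\mathrm i$, so by (5) no positive real parameter can damp it. The complex parameter makes it converge. The price is slower convergence of the high frequencies, whose factor tends to $|1-\theta|\approx0.89$.

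## 5 Conclusion

For two isotropic half planes with overlap below a quarter of the shear wavelength, one explicit complex parameter turns the divergent classical Schwarz method into a convergent one. No larger fraction of the wavelength works for all materials. For the orthotropic media (2), and overlap below a quarter wavelength, such a parameter exists exactly when (13) holds. On bounded domains satisfying (A1) and (A2), a suitable parameter exists for arbitrary heterogeneous and anisotropic coefficients once the overlap is thin enough. That last result rests on compactness, and we have not determined how its constants depend on $\omega$. Decompositions that need more than two colors also remain open.

## References

[1] E. Bécache, S. Fauqueux, P. Joly. Stability of perfectly matched layers, group velocities and anisotropic waves. *J. Comput. Phys.* 188, 399–433, 2003.

[2] R. Brunet, V. Dolean, M.J. Gander. Can classical Schwarz methods for time-harmonic elastic waves converge? *Domain Decomposition Methods in Science and Engineering XXV*, Springer, 425–432, 2020. arXiv:1810.13174.

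[3] R. Brunet, V. Dolean, M.J. Gander. Natural domain decomposition algorithms for the solution of time-harmonic elastic waves. *SIAM J. Sci. Comput.* 42, 2020. arXiv:1904.12158.

[4] X.-C. Cai, O.B. Widlund. Domain decomposition algorithms for indefinite elliptic problems. *SIAM J. Sci. Statist. Comput.* 13, 243–258, 1992.

[5] M.J. Gander, H. Zhang. Natural damping of time-harmonic waves and its influence on Schwarz methods. arXiv:2502.13694, 2025.

[6] M.J. Gander, H. Zhang. Schwarz methods by domain truncation. *Acta Numerica* 31, 1–134, 2022.

[7] S. Gong, M.J. Gander, I.G. Graham, D. Lafontaine, E.A. Spence. Convergence of parallel overlapping domain decomposition methods for the Helmholtz equation. *Numer. Math.* 152, 2022. arXiv:2106.05218.

[8] G.R. Hadley. A complex Jacobi iterative method for the indefinite Helmholtz equation. *J. Comput. Phys.* 203, 358–370, 2005.

[9] L.R. Hocking, C. Greif. Optimal complex relaxation parameters in multigrid for complex-shifted linear systems. *SIAM J. Matrix Anal. Appl.* 42, 475–502, 2021.

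[10] R.E. Kleinman, G.F. Roach, P.M. van den Berg. Convergent Born series for large refractive indices. *J. Opt. Soc. Am. A* 7, 890–897, 1990.

[11] P.-L. Lions. On the Schwarz alternating method I. *First International Symposium on Domain Decomposition Methods for Partial Differential Equations*, SIAM, 1–42, 1988.

[12] Y. Liu, X. Xu. An optimized Schwarz method with relaxation for the Helmholtz equation: the negative impact of overlap. *ESAIM: M2AN* 53, 249–268, 2019.

[13] G. Opfer, G. Schober. Richardson's iteration for nonsymmetric matrices. *Linear Algebra Appl.* 58, 343–361, 1984.

[14] A. Toselli, O. Widlund. *Domain Decomposition Methods: Algorithms and Theory.* Springer, 2005.
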